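\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\per}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{Two parallel solutions beat one for ordinal scheduling\\ on any number of identical machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ordinal makespan scheduling on $m\geq 2$ identical machines, jobs are assigned using only their order by size. An algorithm with parallel solutions fixes several assignments, and on every input it pays for the best one. We design a two-solution algorithm whose competitive ratio is at most $\frac{3m+1}{2m+1}<\frac32$ for every $m$. For four, five, and six machines we obtain the smaller bounds $\frac43$, $\frac{11}8$, and $\frac{13}9$, the first of which is tight. Together with known bounds, this shows that two solutions are strictly better than one for every $m\geq2$, which was known for $m\leq5$. We also show that a (very large) constant number of solutions, independent of $m$, gives the ratio $\frac43$, and that no algorithm with at most $\frac m2$ solutions has a smaller ratio.
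\end{abstract}

\section{Introduction}
An input for ordinal scheduling on $m\geq2$ identical machines, also called a realization, is a sequence of job sizes $p_1\geq p_2\geq\cdots\geq0$, finitely many of which are positive. The algorithm sees neither the sizes nor the number of positive ones. A solution is therefore a partition of the positive integers into $m$ sets, one for each machine. The load of a machine is the total size of its jobs, and the makespan of a solution is its largest load. An $M$-solution algorithm consists of $M$ fixed solutions, and its cost for a realization is the smallest of their makespans. Its competitive ratio is the supremum, over all nonzero realizations, of this cost divided by the optimal offline makespan. All algorithms in this work are deterministic.

One-solution algorithms were studied by Liu, Sidney, and van Vliet \cite{LSV96}. They found the best ratios for two and three machines, $\frac43$ and $\frac75$, and proved an upper bound of $\frac53$ for all $m$ and a lower bound of $\frac32$ for $m\geq18$. The same problem arises in fair division, as the design of picking sequences for chores \cite{ALW24}, and there Feige and Huang \cite{FH23} reduced the upper bound to $\frac85$. Recently, Lin, Sun, and Wu \cite{LSW26} showed how to compute the best one-solution ratio for every $m$, and proved that it tends to a limit of approximately $1.527$.

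Ordinal algorithms with two solutions were introduced by Epstein \cite{Eps23}, whose work is the closest to ours. She proved the tight bounds $\frac54$ for $m=2$ and $\frac43$ for $m=3$, the upper bounds $\frac{11}8$ for $m=4$ and $\frac75$ for $m=5$, and a lower bound of $\frac43$ for every $m\geq3$. She observed that the natural extension of her algorithms is asymptotically no better than $\frac53$, and left open whether a second solution helps at all when $m$ is large. For $m\geq6$, we know of no earlier upper bound other than those for one solution.

Parallel solutions were also studied in online scheduling, where jobs arrive in arbitrary order and reveal their sizes \cite{KKST97,AH17}. In that model, Albers and Hellwig \cite{AH17} obtained the ratio $\frac43+\varepsilon$ with a number of solutions that depends only on $\varepsilon$, and showed that a ratio below $\frac43$ requires $\Omega(m)$ solutions. Their algorithm uses the sizes, so it is not ordinal.

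We analyze two solutions by the method of \cite{Eps23}, which bounds weighted sums of two loads, one from each solution. The difficulty for large $m$ is that every machine that may be overloaded in one solution has to be paired with every such machine of the other solution. We arrange for these machines to have complementary sets of indexes. Let $g$ be slightly larger than $\frac m3$. Suppose that the successive jobs of one machine have indexes at least $g,4g,6g,8g,\ldots$, and those of the other have indexes at least $2g,3g,5g,7g,\ldots$. Together they hold at most a fraction $\frac1g$ of the total size, so one of them has load below $\frac32$ times the optimum. The first pattern is used for the middle third of the machines in the first solution, and the second pattern for the last third in the second solution. All other machines have small loads on every input. We then have to show that these restrictions leave room for all jobs. For the first solution this follows from an explicit periodic assignment, and for the second one from counting lattice points below a hyperbola.

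Our main result is a two-solution algorithm with competitive ratio at most $\frac{3m+1}{2m+1}$ for every $m\geq2$ (Theorem~\ref{th:general}). For $m=4$ we improve the upper bound from $\frac{11}8$ to $\frac43$, which is tight. For $m=5$ we improve it from $\frac75$ to $\frac{11}8$, and for $m=6$ we obtain $\frac{13}9$. It follows that two solutions are strictly better than one for every $m\geq2$ (Corollary~\ref{cor:sep} and Table~\ref{t1}), which answers the question of \cite{Eps23}. We do not claim that our two-solution bounds are tight for $m\geq5$.

Finally, we determine what a constant number of solutions can achieve on many machines. There is an absolute constant $M$ such that $M$ solutions give the ratio $\frac43$, with no additional $\varepsilon$, for every $m$ (Theorem~\ref{th:const}). A smaller ratio requires more than $\frac m2$ solutions (Proposition~\ref{pr:lower}).

\section{Preliminaries}
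We first prove the lower bound for many solutions, and then present the tools for the upper bounds. The next proposition is an ordinal counterpart of the lower bound of \cite{AH17}. Its inputs generalize two of the inputs used in \cite{Eps23} for $m\geq4$.

\begin{proposition}\label{pr:lower}
Every algorithm with at most $\frac m2$ solutions has competitive ratio at least $\frac43$.
\end{proposition}
\begin{proof}
For $a=0,1,\ldots,\lfloor\frac m2\rfloor$, take $a$ jobs of size $3$, $m-2a$ jobs of size $2$, and $m+a$ jobs of size $1$. There are $2m$ jobs, of total size $3m$. The optimal makespan is $3$, using $a$ machines with one job, $m-2a$ machines with two jobs, and $a$ machines with three jobs. In a solution with makespan below $4$, all loads equal $3$, so exactly $a$ machines have a single job among the first $2m$. Hence a solution has makespan below $4$ for at most one of these $\lfloor\frac m2\rfloor+1$ inputs.
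\end{proof}

From now on, realizations are scaled so that the optimal makespan is $1$. Let $W$ be the total size, let $P_j=p_1+\cdots+p_j$, and let
\[ T=2m+1 . \]
We have $W\leq m$, $p_1\leq1$, $p_{m+1}\leq\frac12$, and $p_{2m+1}\leq\frac13$. As in \cite{LSV96,FH23}, many of our solutions give jobs $i$ and $T-i$ to machine $i$. The following property of this pair is proved by the classical argument for LPT \cite{Gr69}.

\begin{lemma}\label{le:pair}
Let $1\leq i\leq m$, $x=p_i$, and $y=p_{T-i}$. Then $y\leq\frac13$ or $x+y\leq1$. In particular, $x+y\leq\frac43$ and $x+3y\leq2$.
\end{lemma}
\begin{proof}
Assume that $y>\frac13$ and $x+y>1$, and restrict an optimal schedule to the first $T-i$ jobs. Each of the first $i$ jobs is alone on its machine, and no machine has three jobs. This leaves $m-i$ machines for $2(m-i)+1$ jobs, a contradiction. The last two inequalities follow using $x\leq1$ and $y\leq\frac12$.
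\end{proof}

For a multiset $S$ of jobs, let $S(j)$ be the number of its elements with index at most $j$. We write $[j\geq h]$ for $1$ if $j\geq h$, and for $0$ otherwise. The next lemma is summation by parts, which is used in the same way in \cite{LSW26}.

\begin{lemma}\label{le:count}
If $S(j)\leq\rho j+\sum_h\kappa_h[j\geq h]$ for all $j\geq1$, where the sum is finite, then the total size of $S$ is at most $\rho W+\sum_h\kappa_hp_h$.
\end{lemma}
\begin{proof}
Multiply the inequality for $j$ by $p_j-p_{j+1}\geq0$, and sum over $j$.
\end{proof}

We deduce bounds for single machines. Similar bounds appear in \cite{Eps23,FH23}.

\begin{lemma}\label{le:single}
Let $1\leq i\leq m$, and let $d>0$ be a real number.
\begin{enumerate}
\item[(a)] A set $\{i,j_1,j_2,\ldots\}$ with $j_k\geq i+kd$ for all $k$ has total size at most $\max\{\frac md,\,1+\frac{m-i}d\}$.
\item[(b)] A set $\{i,T-i,j_1,j_2,\ldots\}$ with $j_k\geq T-i+kd$ for all $k$ has total size at most
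\[ \max\left\{\frac md,\ \ 1+\frac{m-i}d,\ \ 1+\frac{i-1}{2d},\ \ \frac43+\frac{m-i-1}{3d}\right\}. \]
\item[(c)] If $d\geq\max\{i,T-2i\}$, then the bound in (b) is at most $\frac32-\frac1{2d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $j_k\geq h+kd$ for all $k$, then at most $(j-\min\{j,h\})/d$ of the indexes $j_k$ are at most $j$. By Lemma~\ref{le:count} with $\rho=\frac1d$ and $\kappa_1=\cdots=\kappa_h=-\frac1d$, these jobs have total size at most $(m-P_h)/d$.

Let $x=p_i$ and $y=p_{T-i}$. In (a), the total size is at most $x+(m-ix)/d$, which is largest at $x=0$ or $x=1$. In (b), it is at most
\[ x+y+\frac{m-ix-(T-2i)y}d . \]
By Lemma~\ref{le:pair} and $0\leq y\leq x\leq1$, the point $(x,y)$ lies in the convex hull of $(0,0)$, $(1,0)$, $(\frac12,\frac12)$, and $(1,\frac13)$. These points give the four values in the statement. For (c), we have $3d\geq2i+(T-2i)=T$, so $m\leq\frac{3d-1}2$. We also have $m-i\leq\frac{d-1}2$ and $i-1\leq d-1$. Substituting these inequalities bounds each of the four values by $\frac32-\frac1{2d}$.
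\end{proof}

In a two-solution algorithm, machine $i$ has the set $A_i$ and the load $C_i$ in the first solution, and the set $B_i$ and the load $L_i$ in the second one. Given a target ratio $R$, a machine is \emph{safe} if its load is at most $R$ for every realization. Machine $i$ of the first solution and machine $i'$ of the second one are \emph{compatible} if there are $k_1,k_2>0$ such that $k_1C_i+k_2L_{i'}\leq(k_1+k_2)R$ for every realization. Compatible machines cannot both have loads above $R$. Thus, as in \cite{Eps23}, the competitive ratio is at most $R$ if every pair of machines, one from each solution, is compatible or contains a safe machine.

\section{Algorithms with two solutions}
We treat $m=4,5,6$ first, and then an arbitrary $m$. The general case, in Section~\ref{se:general}, does not depend on the small ones. We write $\per{a_1,\ldots,a_r}{t}$ for the set of all integers $a_h+kt$ with $1\leq h\leq r$ and $k\geq0$. In the counting inequalities below the right-hand sides are increasing, so it suffices to check the indexes at which the left-hand sides increase.

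\subsection{Four machines}
The two solutions are
\begin{align*}
A_1&=\per{1}{9}, & B_1&=\{1\}\cup\per{8,11,20,22}{18},\\
A_2&=\per{2}{6}, & B_2&=\{2\}\cup\per{7,13,16,17}{18},\\
A_3&=\per{3}{3}, & B_3&=\per{3}{3},\\
A_4&=\per{4,5,7,11,13,16,17}{18}, & B_4&=\{4,5\}\cup\per{10,14}{9}.
\end{align*}
Both are partitions of the positive integers, and both have period $18$ from job $6$ on.

\begin{theorem}\label{th:four}
For $m=4$, these two solutions have competitive ratio $\frac43$, and no two-solution algorithm has a smaller ratio.
\end{theorem}
\begin{proof}
The lower bound is from \cite{Eps23}, and it also follows from Proposition~\ref{pr:lower}.

Lemma~\ref{le:single}(a) with $d=9,6,3$ gives $C_1,C_2,C_3\leq\frac43$, respectively, and $L_3=C_3$. Lemma~\ref{le:single}(b) with $d=\frac92$ gives $L_4\leq\frac43$. For the two remaining pairs, we claim that for all $j$,
\[ 2A_4(j)+B_1(j)\leq j \qquad\text{and}\qquad A_4(j)+2B_2(j)\leq j . \]
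For $j\geq5$, adding $18$ to $j$ increases the left-hand sides by $18$ and $15$. It is therefore enough to consider $j\leq22$:
\[
\begin{array}{c|cccccccccccc}
j&1&2&4&5&7&8&11&13&16&17&20&22\\ \hline
2A_4(j)+B_1(j)&1&1&3&5&7&8&11&13&15&17&18&21\\
A_4(j)+2B_2(j)&0&2&3&4&7&7&8&11&14&17&17&18
\end{array}
\]
By Lemma~\ref{le:count}, both $2C_4+L_1$ and $C_4+2L_2$ are at most $W\leq3\cdot\frac43$.
\end{proof}

\subsection{Five machines}
The two solutions are
\begin{align*}
A_1&=\per{1,12,23}{32}, & B_1&=\{1\}\cup\per{10,21,30}{32},\\
A_2&=\per{2}{8}, & B_2&=\{2\}\cup\per{9,14,18,25,26,34,37}{32},\\
A_3&=\per{3,9,14}{16}, & B_3&=\{3\}\cup\per{8,13,16,20}{16},\\
A_4&=\per{4,7,8,15,17,20,24,28,31}{32}, & B_4&=\{4\}\cup\per{7}{4},\\
A_5&=\per{5,6,11,13,16}{16}, & B_5&=\{5\}\cup\per{6,12,17}{16}.
\end{align*}
Both are partitions of the positive integers, and both have period $32$ from job $6$ on.

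\begin{theorem}\label{th:five}
For $m=5$, these two solutions have competitive ratio at most $\frac{11}8$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:single}(a) with $d=\frac{32}3,8,\frac{16}3$ gives $C_1,C_2,C_3\leq\frac{11}8$. Lemma~\ref{le:single}(b) with $d=4,\frac{16}3$ gives $L_4,L_5\leq\frac{11}8$. Six pairs remain.

For $i=4,5$, the $k$th element of $A_i$ is at least $\frac{8k}3$. For $k\geq2$, the $k$th element of $B_3$ is at least $4k$, so $B_3(j)\leq\frac j4$ for $j\neq3$. Hence $A_i(j)+4B_3(j)\leq\frac{11}8j$ for $j\neq3$. This also holds for $j=3$, where the left-hand side is $4$. By Lemma~\ref{le:count}, $C_i+4L_3\leq5\cdot\frac{11}8$.

For the other four pairs, we claim that for all $j$,
\begin{align}
2A_4(j)+3B_1(j)&\leq(7j+17+9[j\geq10])/8,\label{e1}\\
2A_5(j)+B_1(j)&\leq(3j+1+[j\geq6])/4,\label{e2}\\
A_4(j)+B_2(j)&\leq(j+[j\geq6])/2,\label{e3}\\
A_5(j)+B_2(j)&\leq11j/20.\label{e4}
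\end{align}
For $j\geq5$, adding $32$ to $j$ increases the left-hand sides by $27$, $23$, $16$, $17$, and the right-hand sides by at least $28$, $24$, $16$, $17.6$. It is therefore enough to consider $j\leq36$. The claim follows from the next list, which gives each left-hand side wherever it increases in this range.
{\small
\[
\setlength{\arraycolsep}{4pt}
\begin{array}{c|ccccccccccccccccc}
j&1&4&7&8&10&15&17&20&21&24&28&30&31&36\\
\eqref{e1}&3&5&7&9&12&14&16&18&21&23&25&28&30&32\\ \hline
j&1&5&6&10&11&13&16&21&22&27&29&30&32\\
\eqref{e2}&1&3&5&6&8&10&12&15&17&19&21&22&24\\ \hline
j&2&4&7&8&9&14&15&17&18&20&24&25&26&28&31&34&36\\
\eqref{e3}&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17\\ \hline
j&2&5&6&9&11&13&14&16&18&21&22&25&26&27&29&32&34\\
\eqref{e4}&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17
\end{array}
\]}
We have $W\leq5$, $p_1\leq1$, $p_6\leq\frac12$, and, by Lemma~\ref{le:pair}, $p_1+3p_{10}\leq2$. Lemma~\ref{le:count} now gives
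\begin{align*}
2C_4+3L_1&\leq\big(7W+14p_1+3(p_1+3p_{10})\big)/8\leq5\cdot\tfrac{11}8,\\
2C_5+L_1&\leq(3W+p_1+p_6)/4\leq3\cdot\tfrac{11}8,\\
C_4+L_2&\leq(W+p_6)/2\leq2\cdot\tfrac{11}8,\\
C_5+L_2&\leq11W/20\leq2\cdot\tfrac{11}8.\qedhere
\end{align*}
\end{proof}

\subsection{Six machines}
The first solution is
\begin{align*}
A_1&=\per{1}{12}, & A_4&=\{4,9\}\cup\per{12}{4},\\
A_2&=\{2\}\cup\per{11}{12}, & A_5&=\{5,8\}\cup\per{14,17,21}{12},\\
A_3&=\{3,10\}\cup\per{19}{12}, & A_6&=\{6,7\}\cup\per{15,18,22}{12}.
\end{align*}
The second solution is $B_i=\{i\}\cup\per{13-i}{6}$ for $1\leq i\leq6$, which has the form used in \cite{Eps23}.

\begin{theorem}\label{th:six}
For $m=6$, these two solutions have competitive ratio at most $\frac{13}9$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:single}(a) with $d=12,9,7$ gives $C_1,C_2,C_3\leq\frac{13}9$. Lemma~\ref{le:single}(c) with $d=6$ gives $L_4,L_5,L_6\leq\frac{17}{12}<\frac{13}9$.

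Let $A=\{4,7\}\cup\per{12}{4}$ and $B=\{1\}\cup\per{10}{6}$. For $i\geq4$ and $i'\leq3$, we have $A_i(j)\leq A(j)$ and $B_{i'}(j)\leq B(j)$ for all $j$. Up to $j=20$, the function $2A(j)+B(j)$ increases at $j=1,4,7,10,12,16,20$, where its values are $1,3,5,6,8,11,13$. For $j\geq9$, adding $12$ to $j$ increases it by $8$. Hence it never exceeds $\frac{2j+1}3$, and Lemma~\ref{le:count} gives $2C_i+L_{i'}\leq\frac{2W+p_1}3\leq3\cdot\frac{13}9$.
\end{proof}

\subsection{Any number of machines}\label{se:general}
Let $m\geq2$, and let
\[ q=\lfloor m/3\rfloor,\qquad b=q+1,\qquad s=m+b . \]
In both solutions, machine $i$ receives jobs $i$ and $T-i$. It remains to assign the jobs with indexes at least $T$.

The first solution has period $T$. For every $h\geq1$, it assigns the jobs $hT,\ldots,hT+T-1$ as follows:
\begin{itemize}
\item for $q<i\leq m$, machine $i$ receives job $hT+m-i$;
\item for $q<i\leq2q+1$, machine $i$ receives job $hT+s-i$;
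\item for $1\leq i\leq m$, machine $i$ receives job $hT+T-i$.
\end{itemize}
The three rules cover the residues $0,\ldots,m-q-1$, then $m-q,\ldots,m$, and then $m+1,\ldots,2m$. So every job is assigned once.

The second solution is defined by thresholds, a device of Feige and Huang \cite{FH23}. For every $k\geq1$, the $k$th threshold of machine $i$ is
\[
\tau_i(k)=\begin{cases} T-i+k(T-2i) & \text{if } i\leq m-b,\\ (T+ks)/2 & \text{if } i>m-b.\end{cases}
\]
Sort the thresholds of all machines in non-decreasing order, breaking ties arbitrarily. For $\ell\geq1$, job $2m+\ell$ goes to the machine that owns the $\ell$th threshold in this order.

We need to show that no job has an index smaller than its threshold. This will follow from a count of lattice points.

\begin{lemma}\label{le:lattice}
Let $v$ be a positive integer, and let $K=\lceil 2v/s\rceil$. There are at least $v-Kb$ pairs $(\alpha,\beta)$ of odd positive integers with $2b<\beta<2m$ and $\alpha\beta<2v$.
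\end{lemma}
\begin{proof}
Let $\sigma=\lceil2v/K\rceil$ and $\theta=K\sigma-2v\geq0$. Since $2v/K\leq s$, we have $\sigma\leq m+b$. If $\sigma\leq2b$, then $v\leq Kb$ and there is nothing to prove. Otherwise, consider the box of all pairs of odd integers with
\[ 0<\alpha<2K\qquad\text{and}\qquad 2b<\beta<2\sigma-2b . \]
It has $K(\sigma-2b)$ points, all with $\beta<2m$. Write $\alpha=K+x$ and $\beta=\sigma+y$. The reflection $(x,y)\mapsto(-x,-y)$ maps the box onto itself. Call a point \emph{exceptional} if neither it nor its reflection satisfies $\alpha\beta<2v$. The products are odd, so an exceptional point satisfies
\begin{equation}\label{e5}
(K+x)(\sigma+y)\geq2v+1\qquad\text{and}\qquad(K-x)(\sigma-y)\geq2v+1 .
\end{equation}
We show that there are at most $\theta$ exceptional points.

First, one of the two products in \eqref{e5} is at most $K\sigma-|x|$. To see this, assume by symmetry that $x\geq0$. If $y\geq0$, the second product is at most $(K-x)\sigma\leq K\sigma-x$. If $y\leq-1$, the average of the two products is $K\sigma+xy\leq K\sigma-x$. Thus an exceptional point has $|x|\leq\theta-1$. The parity of $x$ is fixed, so $x$ has at most $\theta$ possible values.

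Second, every value of $x$ belongs to at most one exceptional point. Indeed, suppose that $(x,y)$ and $(x,y')$ are exceptional and $y'\geq y+2$. Using the first inequality of \eqref{e5} for $y$ and the second one for $y'$, we get
\[ 2\sigma-2\geq(\sigma+y)+(\sigma-y')>\frac{2v}{K+x}+\frac{2v}{K-x}\geq\frac{4v}K , \]
which contradicts the definition of $\sigma$.

The set of points that are not exceptional is closed under the reflection, and at least half of these points satisfy $\alpha\beta<2v$. This gives at least $\frac12\big(K(\sigma-2b)-\theta\big)=v-Kb$ pairs.
\end{proof}

\begin{lemma}\label{le:cover}
In the second solution, the $k$th job that machine $i$ receives after job $T-i$ has index at least $\tau_i(k)$.
\end{lemma}
\begin{proof}
It suffices to show that for every $\ell\geq1$, at least $\ell$ thresholds are at most $2m+\ell$. Let $v=m+\ell$. Extend the definition of $\tau_i(k)$ to $k=0$, which adds $m$ values. It is then enough to find $v$ pairs $(i,k)$ with $k\geq0$ and $\tau_i(k)\leq m+v$.

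For $i>m-b$, this inequality is equivalent to $ks<2v$. So each of these $b$ machines contributes $K=\lceil2v/s\rceil$ pairs. For $i\leq m-b$, let $\alpha=2k+1$ and $\beta=T-2i$. Then $\beta$ ranges over the odd integers between $2b$ and $2m$, and $\tau_i(k)=(T+\alpha\beta)/2$. The inequality is now equivalent to $\alpha\beta<2v$, so these machines contribute at least $v-Kb$ pairs, by Lemma~\ref{le:lattice}.
\end{proof}

\begin{theorem}\label{th:general}
For every $m\geq2$, these two solutions have competitive ratio at most $\frac{3m+1}{2m+1}$.
\end{theorem}
\begin{proof}
Let $R=\frac{3m+1}{2m+1}=1+\frac mT=\frac32-\frac1{2T}$. Let $g=\min\{\frac T6,\frac s4\}$, and define $\gamma$ by the following table.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
m&T&s&g&\gamma\\ \hline
3q&6q+1&4q+1&q+\frac16&\frac13\\
3q+1&6q+3&4q+2&q+\frac12&0\\
3q+2&6q+5&4q+3&q+\frac34&0
\end{array}
\]

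We begin with the first solution. A machine $i\leq q$ is safe by Lemma~\ref{le:single}(c) with $d=T$. For a machine $i\geq2q+2$, the gaps between consecutive indexes, starting at $T-i$, are alternately $m$ and $m+1$. Since $T-2i\leq2m-4q-3\leq m$, this machine is safe by Lemma~\ref{le:single}(c) with $d=m$.

Now let $q<i\leq2q+1$. Apart from job $i$, this machine has the jobs $T-i+c+hT$ with $c\in\{0,m,s\}$ and $h\geq0$. Since $m\geq2g$, $s\geq4g$, and $T\geq6g$, its $k$th job after job $T-i$ has index at least $T-i+2kg$. If $m=3q$ and $i=2q+1$, we apply Lemma~\ref{le:single}(b) with $d=2g=\frac T3$. The four values are $\frac{3m}T$, $1+\frac{m-3}T$, $1+\frac mT$, and $1+\frac{m-5/3}T$, so the machine is safe. In all other cases, the table shows that $i\geq g$ and $T-i\geq4g$. Hence every machine of the first solution is safe, or its successive jobs have indexes at least
\begin{equation}\label{e6}
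g,\ 4g,\ 6g,\ 8g,\ \ldots
\end{equation}

We turn to the second solution. For a machine $i\leq m-b$, we have $i\leq2q+1$ and $T-2i\geq2q+3$. It is safe by Lemma~\ref{le:cover} and Lemma~\ref{le:single}(c) with $d=T-2i<T$. For a machine $i>m-b$, the table gives $i\geq m-q\geq2g-\gamma$. Moreover, $T-i>\frac T2\geq3g$ and $\tau_i(k)\geq3g+2kg$. By Lemma~\ref{le:cover}, the successive jobs of this machine have indexes at least
\begin{equation}\label{e7}
2g-\gamma,\ 3g,\ 5g,\ 7g,\ \ldots
\end{equation}

Finally, take a machine $i$ of the first solution that satisfies \eqref{e6}, and a machine $i'$ of the second solution that satisfies \eqref{e7}. Their jobs together can be listed so that the $k$th one has index at least $kg-\gamma$. Therefore $A_i(j)+B_{i'}(j)\leq\frac{j+\gamma}g$ for all $j$, and by Lemma~\ref{le:count},
\[ C_i+L_{i'}\leq\frac{W+\gamma p_1}g\leq\frac{m+\gamma}g . \]
In the three rows of the table, the last expression equals $3-\frac1T$, $3-\frac3T$, and $3-\frac3{4m+1}$. Each of these is at most $3-\frac1T=2R$, so the two machines are compatible.
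\end{proof}

\subsection{Discussion}
Table~\ref{t1} compares our bounds with the earlier ones.

\begin{table}[h!]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c||c|c|}
\hline
 & \multicolumn{2}{c||}{one solution} & \multicolumn{2}{c|}{two solutions, upper bound}\\
$m$ & lower bound \cite{LSV96,Eps23} & best ratio \cite{LSW26} & previous \cite{Eps23} & new\\ \hline\hline
$2$ & $4/3$ & $4/3$ & $5/4$ (tight) & --\\
$3$ & $7/5$ & $7/5$ & $4/3$ (tight) & --\\
$4$ & $1.4375$ & $\approx1.441$ & $1.375$ & $4/3$ (tight)\\
$5$ & $1.4485$ & $1.46$ & $1.4$ & $1.375$\\
$6$ & $1.4580$ & $\approx1.467$ & -- & $13/9<1.4445$\\
$7$ & $1.4693$ & $\approx1.479$ & -- & $22/15<1.4667$\\
$8$ & $1.4763$ & $\approx1.481$ & -- & $25/17<1.4706$\\
$9$ & $1.4791$ & $1.5$ & -- & $28/19<1.4737$\\
$10,\ldots,16$ & $1.4855$ & $\approx1.491$ for $m=10$ & -- & $49/33<1.4849$\\
$\geq17$ & $1.5$ & $\approx1.527$ in the limit & -- & $\frac{3m+1}{2m+1}<1.5$\\ \hline
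\end{tabular}
\caption{Competitive ratios with one and two solutions. Decimal lower bounds are rounded down.}\label{t1}
\end{table}

\begin{corollary}\label{cor:sep}
For every $m\geq2$, some two-solution algorithm has a strictly smaller competitive ratio than every one-solution algorithm.
\end{corollary}
\begin{proof}
In each row of Table~\ref{t1}, the two-solution upper bound is smaller than the one-solution lower bound of \cite{LSV96,Eps23}. The upper bounds are from \cite{Eps23} for $m\leq3$, from Theorems~\ref{th:four}, \ref{th:five}, and \ref{th:six} for $m=4,5,6$, and from Theorem~\ref{th:general} for $m\geq7$.
\end{proof}

The best two-solution ratio is now known for $m\leq4$. For $m\geq5$ it lies between $\frac43$ and the bounds above, and its exact value remains open. The next section shows that this gap disappears when a larger constant number of solutions is allowed.

\section{Algorithms with a constant number of solutions}
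In this section we match Proposition~\ref{pr:lower}. As in \cite{AH17}, different solutions correspond to different coarse descriptions of the input. To avoid losing an $\varepsilon$ in the ratio, we place the large jobs by rules that involve no rounding of sizes.

Call a job \emph{large} if its size exceeds $\frac14$. An optimal schedule has at most three large jobs on each machine. An \emph{opening} is an assignment of the jobs $1,\ldots,h$ to the machines, for some $h$ with $2m\leq h\leq3m$.

\begin{lemma}\label{le:opening}
For every $m$ there are six openings such that, for every realization, one of them assigns all large jobs and has makespan at most $\frac43$.
\end{lemma}
\begin{proof}
Let $\delta_k=\lfloor(m-1)/2^k\rfloor$ for $0\leq k\leq4$, and write the number of large jobs as $3m-\delta$, where $\delta\geq0$. Opening $0$ gives jobs $i$ and $T-i$ to machine $i$. By Lemma~\ref{le:pair}, it is suitable if $\delta\geq m$.

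For $1\leq k\leq4$, opening $k$ extends opening $0$ by giving job $2m+\ell$ to machine $m+1-\ell$, for $1\leq\ell\leq m-\delta_k$. We show that it is suitable if $\delta_k\leq\delta\leq\delta_{k-1}$. In this case it assigns all large jobs, and $\delta\leq2\delta_k+1$. Machines with two jobs are handled by Lemma~\ref{le:pair}. Consider a machine $i=m+1-\ell$ with three jobs, of sizes $x\geq y\geq z$, and assume that $x+y+z>\frac43$. Since $z\leq\frac13$, we have $x+y>1$. Then $y\leq\frac13$ by Lemma~\ref{le:pair}, and so $x+z>1$.

Let $\ell'=\min\{\ell,m-\delta\}$, and restrict an optimal schedule to the first $2m+\ell'$ jobs. These jobs are large and have sizes at least $z$, so each of the first $i$ jobs is alone on its machine. Hence $2m+\ell'-i\leq3(m-i)$, that is, $\ell'\leq2\ell-m-2$. If $\ell'=\ell$, this gives $\ell\geq m+2$. If $\ell'=m-\delta$, then together with $\ell\leq m-\delta_k$ it gives $\delta\geq2\delta_k+2$. Both are impossible.

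It remains to handle $\delta\leq e$, where $e=\delta_4\leq\frac m{16}$. In an optimal schedule, all but at most $e$ machines have three large jobs. A machine with three large jobs has no job of size at least $\frac12$, and at most one job of size at least $\frac38$. Every other machine has at most two large jobs. Thus $p_{2e+1}<\frac12$ and $p_{m+e+1}<\frac38$. Split the first $3m$ jobs into consecutive groups $G_1,G_2,G_3,G_4$ of $2e$, $m-e$, $m-e$, and $m$ jobs. Their sizes are at most $1$, $\frac12$, $\frac38$, and $\frac13$, respectively. Opening $5$ has
\begin{itemize}
\item $2e$ machines with one job of $G_1$ and one job of $G_4$;
\item $2e$ machines with four jobs of $G_4$;
\item $6e$ machines with one job of $G_2$ and two jobs of $G_3$;
\item $m-10e$ machines with one job of $G_4$ and two of the remaining jobs of $G_2\cup G_3$.
\end{itemize}
This is possible since $12e\leq m-e$. It assigns all $3m$ jobs, and every load is at most $\frac43$.
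\end{proof}

\begin{theorem}\label{th:const}
There is an absolute constant $M$ such that for every $m\geq2$, some $M$-solution algorithm has competitive ratio at most $\frac43$. Consequently, for $M\leq M'\leq\frac m2$, the best competitive ratio of an $M'$-solution algorithm is exactly $\frac43$.
\end{theorem}
\begin{proof}
We make no attempt to optimize $M$. Split the first $3m$ jobs into at most $72$ consecutive blocks of $t=\lceil\frac m{24}\rceil$ jobs, where the last block may be shorter. For $j\leq3m$, let the estimate $\hat p_j$ be the size of the first job in the block of $j$, rounded up to a multiple of $\frac1{72}$. Then $\hat p_j\geq p_j$. The differences between the first and last sizes of the blocks add up to at most $p_1$, so
\begin{equation}\label{e8}
\sum_{j=1}^{3m}(\hat p_j-p_j)\leq(t-1)p_1+\frac{3m}{72}\leq\frac m{12}.
\end{equation}
There are at most $73^{72}$ possible vectors of estimates. We build one solution for each vector and each opening of Lemma~\ref{le:opening}, so we can take $M=6\cdot73^{72}$.

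Fix a vector and an opening, which assigns the jobs $1,\ldots,h$. Let $E_i$ be the sum of the estimates of the jobs on machine $i$, let $c_i=\max\{0,\frac{13}{12}-E_i\}$, and let $c=\sum_ic_i$. If $c=0$, complete the opening arbitrarily. Otherwise, let $\rho_i=c_i/c$. For $\ell=1,2,\ldots$, give job $h+\ell$ to a machine $i$ that has fewer than $\rho_i\ell$ of the jobs $h+1,\ldots,h+\ell-1$. Such a machine exists since $\sum_i\rho_i\ell=\ell$. A machine with $c_i=0$ receives no further jobs, and every machine $i$ receives at most $\rho_i\ell+1$ of the jobs $h+1,\ldots,h+\ell$.

Given a realization, consider the solution built from its own estimates and a suitable opening. Then $p_{h+1}\leq\frac14$. Let $Q=W-P_h$. By \eqref{e8},
\[ c\geq\frac{13m}{12}-\sum_iE_i\geq m-P_h\geq Q . \]
If $c=0$, then $Q=0$ and we are done. Otherwise, a machine with $c_i=0$ keeps its load from the opening, which is at most $\frac43$. For a machine with $c_i>0$, we apply Lemma~\ref{le:count} to the sequence $p_{h+1},p_{h+2},\ldots$, and find that its load is at most
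\[ E_i+\rho_iQ+p_{h+1}\leq E_i+c_i+\frac14=\frac43 . \]
The second statement follows from Proposition~\ref{pr:lower}.
\end{proof}

\end{document}
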